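\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\tG}{t_{\mathrm G}}
\newcommand{\tL}{t_{\mathrm L}}

\title{Sharp Support-Size Laws for Locally Private Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sparse local randomizer gives each input only a few possible reports. Known privacy--sparsity tradeoffs concern particular kernel families. We determine how sparse a private channel can be when all channels are allowed. Let $\eps>\eps_0>0$ and $\beta=\eps_0/(\eps-\eps_0)$. For any privacy relation on $K$ inputs, every $\eps_0$-private channel is exactly a mixture of $(\eps,\delta)$-private channels that have nearly its cost at every input and $O(\delta^{-\beta}\log(K/\delta))$ outputs per input. If the original channel is only $(\eps_0,\delta/2)$-private, the exponent becomes $1+\beta$. Both bounds are optimal up to constant factors once $K$ is polynomially large in $1/\delta$. We then find the exact power of $1/\delta$ forced by a reporting-radius constraint on high-dimensional Hamming and Euclidean alphabets. The Euclidean answer has three phases. At $\rho>1$ times the radius of the Gaussian mechanism, the exponent is $2\rho^2\log\frac{\rho}{\rho-1}-2\rho$. It equals $1$ between the Gaussian and Laplace scales, and $1/\sigma$ at $\sigma>1$ times the radius of the Laplace mechanism. For distribution learning, sparse channels selected by public context reproduce every risk of the original channel exactly, whereas one fixed sparse channel can require order $1/\delta$ samples to learn at all.
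\end{abstract}

\section{Introduction}

A local randomizer protects a user by making each report plausible under several inputs. The rows of the channel must therefore overlap, and each row must spread over several outputs. This paper asks how many outputs are needed.

Zamani, Sadeghi, and Skoglund \cite{zss} study channels that report within distance $t$ of the input and satisfy $(\eps,\delta)$-local differential privacy (LDP) for inputs within distance $H$. For small $\delta$, they prove that sparse randomized response on the line needs at least $1+H/\delta-e^\eps$ outputs per input. That bound is specific to the mechanism family. Adding truncated Laplace noise \cite{geng} and rounding to a sufficiently coarse grid gives a private bounded-radius channel on the line with two outputs per input. It is thus unclear whether privacy itself forces supports to grow polynomially in $1/\delta$, particularly on the metric and semantic alphabets that motivate the model.

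We show that it does, and we identify the powers. We solve two versions of the problem. In the first, the alphabet, the privacy relation, and a reference channel are arbitrary. In the second, the geometry and the reporting radius are given.

\subsection{Positioning and Novelty}

The achievability results rest on a structural fact: a small increase in $\eps$ suffices to write any private channel as an exact average of sparse private channels. Privacy and sparsity hold for every component and at every input.

The converses require a new argument. Group privacy follows one output at a time and stops giving information when its probability reaches $\delta$. Near the best attainable accuracy, however, almost all outputs are far less likely than $\delta$. We follow the \emph{capped mass} $\sum_y\min\{W(y\mid x),u\}$ as the cap $u$ decreases. Expansion of the privacy relation limits its rate of decay even for $u\ll\delta$. This gives lower bounds $\delta^{-a}$ with arbitrarily large $a$, and our constructions match them.

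\subsection{Related Work and Connections to Channel Simulation}

Exact privacy defects and support tradeoffs for sparse Laplace, Gaussian, general kernel, and randomized-response families appear in \cite{zdss,zss-kernel,zss-rr,zss}. Our question comes from that line of work, with the restriction to a family removed.

The closest work on unrestricted mechanisms concerns random bits. A mechanism using at most $b$ bits has at most $2^b$ outputs per input. Canonne, Su, and Vadhan \cite{csv} answer $d$ counting queries with $\log_2(d/\delta)+O(1)$ bits, at an error roughly $d$ times that of the Gaussian mechanism. They obtain converses through the rounding schemes of \cite{rounding}. Our Euclidean converse for exponents at most one uses their combination of group privacy and volume growth. Later mechanisms \cite{ghentiyala,gkkm,kp} improve efficiency or accuracy, with guarantees on expected randomness or entropy. Those quantities do not bound the support size. To our knowledge, none of these works gives the exponents found here.

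Private channel simulation is studied in \cite{ft,ppr}. Our decomposition uses the power-law weights of the Poisson private representation of Liu, Chen, \"Ozg\"ur, and Li \cite{ppr}, which builds on \cite{sfrl}. Their exact scheme gives positive probability to infinitely many candidates and turns $\eps_0$ into $2\alpha\eps_0$ for a parameter $\alpha>1$. We normalize by capping the weights, which avoids the factor two, and we restore exactness after truncation by a separation argument. Fixing one random sample for all inputs follows Newman \cite{newman}.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item We determine, up to constant factors, the support size needed to replace an arbitrary private channel: $\delta^{-\beta}\log K$ for pure channels and $\delta^{-1-\beta}\log K$ for approximate ones. The upper bound is an exact convex decomposition.
\item We characterize the minimum support size of each finite problem by a fractional relaxation, up to a logarithmic factor and a small privacy slack.
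\item We compute the exact support exponent as a function of the reporting radius on Hamming and Euclidean alphabets.
\item We show that public context makes sparse channels sufficient for distribution learning, and we prove an obstruction for fixed sparse channels.
\end{enumerate}

\section{Privacy Model and Sparsity Constraints}

Let $\mathcal R$ be a symmetric relation on the input alphabet $\X$; its elements are the \emph{protected pairs}. Following \cite{zss}, a channel $W$ from $\X$ to $\Y$ is $(\eps,\delta)$-LDP on $\mathcal R$ if
\begin{equation}\label{eq:ldp}
\sum_y\pos{W(y\mid x)-e^\eps W(y\mid x')}\le\delta
\qquad\text{for all }(x,x')\in\mathcal R.
\end{equation}
This covers all-pairs LDP. It also covers central differential privacy, where the inputs are datasets. On a metric alphabet, \emph{range $H$} means that all pairs at distance at most $H$ are protected. If $x$ and $x'$ are joined by at most $r$ protected steps, iterating \eqref{eq:ldp} gives
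\begin{equation}\label{eq:group}
W(B\mid x)\le e^{\eps r}W(B\mid x')+p_r,
\qquad p_r:=\delta\,\frac{e^{\eps r}-1}{e^\eps-1},
\end{equation}
for every $B\subseteq\Y$.

Write $S_W(x)$ for the support of $W(\cdot\mid x)$. The channel is \emph{$s$-sparse} if $|S_W(x)|\le s$ for all $x$. The total number of outputs is not restricted. For a cost $c:\X\times\Y\to[0,1]$, put $c_W(x)=\sum_yc(x,y)W(y\mid x)$. We call $W$ \emph{$\gamma$-faithful} to a channel $M$ if
\[
S_W(x)\subseteq S_M(x)\quad\text{and}\quad c_W(x)\le c_M(x)+\gamma
\qquad\text{for every }x.
\]
A faithful channel thus inherits every support constraint of $M$. Logarithms are natural.

\section{Sparsification of Arbitrary Channels}

In this section both alphabets are finite. Fix $0<\eps_0<\eps$, $\theta\in[0,1)$, and $\gamma\in(0,1)$. Constants may depend on these four numbers only. Define
\[
\beta=\frac{\eps_0}{\eps-\eps_0},
\qquad
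\beta_\theta=\begin{cases}\beta,&\theta=0,\\ 1+\beta,&0<\theta<1.\end{cases}
\]
Consider all $(\eps_0,\theta\delta)$-LDP channels with at most $K$ inputs, with any relation, output alphabet, and cost. Let $s(K,\delta)$ be the least $s$ such that each of them has a $\gamma$-faithful, $s$-sparse replacement that is $(\eps,\delta)$-LDP on the same relation. Our first result determines this number.

\begin{theorem}\label{thm:law}
There is a constant $C\ge2$ such that, for all $0<\delta\le1/C$ and $K\ge\delta^{-C}$,
\[
\frac1C\,\delta^{-\beta_\theta}\log K\le s(K,\delta)\le C\,\delta^{-\beta_\theta}\log K .
\]
The lower bound holds even when the relation is a tree.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:law}.

For example, doubling the parameter of a pure channel makes order $\delta^{-1}\log K$ outputs necessary and sufficient. Tripling it gives order $\delta^{-1/2}\log K$. An approximate reference channel costs exactly one more power of $1/\delta$.

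The upper bound has a stronger form: the sparse replacements can be chosen to average to the original channel with no error.

\begin{theorem}\label{thm:mix}
There is a constant $C$ with the following property. Let $0<\delta\le1/2$, let $M$ be $(\eps_0,\theta\delta)$-LDP on a relation $\mathcal R$ with $K$ inputs, and fix a cost. Then $M$ is a finite convex combination
\begin{equation}\label{eq:mix}
M=\sum_k w_kW_k
\end{equation}
in which every $W_k$ is $(\eps,\delta)$-LDP on $\mathcal R$, is $\gamma$-faithful to $M$, and has at most $C\delta^{-\beta_\theta}\log(K/\delta)$ outputs per input.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:mix}.

\begin{remark}
Since $\beta\to\infty$ as $\eps\downarrow\eps_0$, no bound $\delta^{-O(1)}\log K$ holds at $\eps=\eps_0$. The increase in the privacy parameter is necessary.
\end{remark}

\section{Support Size under a Radius Constraint}

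We next fix the problem instead of a reference channel. Given admissible sets $\mathcal A(x)\subseteq\Y$, let $s^*(\eps,\delta)$ be the least $s$ for which some $s$-sparse $(\eps,\delta)$-LDP channel satisfies $S_W(x)\subseteq\mathcal A(x)$ for all $x$. A channel has \emph{radius $t$} if this holds with $\mathcal A(x)$ the closed ball of radius $t$ about $x$.

\subsection{A fractional characterization}

A \emph{fractional channel} consists of a finite measure space $(\Xi,\nu)$ whose points are labelled by outputs, and measurable functions $f_x:\Xi\to[0,1]$ with $\int f_x\,d\nu=1$. Each $f_x$ must vanish at labels outside $\mathcal A(x)$. Its \emph{size} is $\max_x\nu\{f_x>0\}$. It is $(\eps,\delta)$-private if every protected pair satisfies
\begin{equation}\label{eq:frac}
\int\pos{f_x-e^\eps f_{x'}}d\nu\le\delta
\qquad\text{and}\qquad
f_x-e^\eps f_{x'}\le\delta\ \text{ pointwise}.
\end{equation}
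Let $V^*(\eps,\delta)$ be the infimum of the sizes of such objects. For an ordinary channel the second condition follows from the first. Retaining it in the relaxation is what makes the relaxation tight.

\begin{proposition}\label{prop:frac}
If $|\X|=K$ and $0<\eta<\min\{1,\eps\}$, then
\[
V^*(\eps,\delta)\le s^*(\eps,\delta)\le 200\,\eta^{-2}\log(2K)\,V^*\bigl(\eps-\eta,(1-\eta)\delta\bigr).
\]
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:frac}.

For the rest of this section, $\eps>0$ and $H$ are fixed, the dimension $d$ tends to infinity, and $L=\log(1/\delta)$ satisfies
\begin{equation}\label{eq:regime}
L/\log d\to\infty,\qquad L/d\to0 .
\end{equation}
Thus $\delta$ is smaller than every inverse power of $d$, but is not exponentially small.

\subsection{Hamming alphabets}

Flipping each of $d$ bits with probability $p$ moves the input by about $pd$ and has pure privacy parameter $H\log\frac{1-p}{p}$ on range $H$. At this radius, the worst-case exponent of Theorem~\ref{thm:law} already occurs on the cube.

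\begin{theorem}\label{thm:cube}
Let $\X=\Y=\{0,1\}^d$, with integer range $H\ge1$ and radius $t=\lfloor pd\rfloor$ for a fixed $p\in(0,1/2)$. Put $\eps_0=H\log\frac{1-p}p$ and assume \eqref{eq:regime}. If $\eps<\eps_0$, no $(\eps,\delta)$-LDP channel of radius $t$ exists for large $d$. If $\eps>\eps_0$, then
\[
s^*(\eps,\delta)=\delta^{-\eps_0/(\eps-\eps_0)+o(1)}.
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:cube}.

\subsection{Euclidean alphabets}

Let $\X=\R^d$ with the Euclidean norm. A channel may use any countable set of outputs in $\R^d$ and is assumed measurable in $x$. The relevant scales are
\[
\tG=\frac{H\sqrt{2dL}}{\eps},\qquad \tL=\frac{Hd}{\eps}.
\]
They are the typical noise norms of the Gaussian mechanism and of the Laplace mechanism with density proportional to $e^{-\eps\|z\|/H}$ \cite{ht}. Under \eqref{eq:regime}, $\tG=o(\tL)$. The next theorem gives the support exponent at and between both scales.

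\begin{theorem}\label{thm:euclid}
Assume \eqref{eq:regime}, and consider range $H$ and radius $t$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item If $t/\tG\to\rho\in(0,1)$, no $(\eps,\delta)$-LDP channel of radius $t$ exists for large $d$.
\item If $t/\tG\to\rho\in(1,\infty)$, then $s^*(\eps,\delta)=\delta^{-E(\rho)+o(1)}$, where
\begin{equation}\label{eq:E}
E(\rho)=\int_0^1\frac{d\mu}{1-\sqrt{1-\mu}/\rho}=2\rho^2\log\frac{\rho}{\rho-1}-2\rho .
\end{equation}
\item If $t/\tG\to\infty$ and $t\le\tL$, then $s^*(\eps,\delta)=\delta^{-1+o(1)}$.
\item If $t/\tL\to\sigma\in(1,\infty)$, then $s^*(\eps,\delta)=\delta^{-1/\sigma+o(1)}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof.} See Appendices~\ref{app:conv} and~\ref{app:ach}.

Part (a) agrees with the known high-dimensional optimality of Gaussian noise among additive mechanisms \cite{dsz}; our contribution is the support law in (b)--(d). The function $E$ diverges logarithmically as $\rho\downarrow1$ and decreases to $1$ as $\rho\to\infty$. Part (c) shows that the $1/\delta$ growth found in \cite{zss} for one family on the line holds in high dimension for all channels, over a long interval of radii.

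Table~\ref{tab:E} compares $E(\rho)$ with the exponent $1+\beta=\rho/(\rho-1)$ of Theorem~\ref{thm:law} for a reference channel designed at $\eps_0=\eps/\rho$. Euclidean geometry saves the most near the feasibility threshold.

\begin{table}[h]
\centering
\caption{Support exponents at $\rho$ times the Gaussian radius.}\label{tab:E}
\begin{tabular}{lrrrrrr}
\toprule
$\rho$ & 1.01 & 1.1 & 1.5 & 2 & 4 & 10\\
\midrule
Euclidean optimum $E(\rho)$ & 7.40 & 3.60 & 1.94 & 1.55 & 1.21 & 1.07\\
Worst-case relation & 101 & 11 & 3 & 2 & 1.33 & 1.11\\
\bottomrule
\end{tabular}
\end{table}

\section{Distribution Learning and Public Context}

Let $X_1,\ldots,X_n$ be i.i.d.\ with an unknown law $\pi$ on a finite alphabet. Choosing among private channels by an independent public context preserves privacy \cite{zss}. Theorem~\ref{thm:mix} shows that this operation lets sparse channels carry out any learning procedure designed for a dense channel.

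\begin{corollary}
In the setting of Theorem~\ref{thm:mix}, let public contexts $C_i$ be i.i.d.\ with law $(w_k)$ and independent of the data. Let user $i$ report $Y_i\sim W_{C_i}(\cdot\mid X_i)$. Each release is $(\eps,\delta)$-LDP both conditionally on and jointly with its context. Every estimator based on $Y_1,\ldots,Y_n$ has exactly the same risk as under $M$, for every $n$, $\pi$, and loss.
\end{corollary}
\begin{proof}
The defect of the joint release is the average of the defects of the $W_k$. By \eqref{eq:mix}, the pairs $(X_i,Y_i)$ have the same joint law as under $M$.
\end{proof}

In particular, robust risks and least-favorable laws are unchanged. The context cannot in general be dropped, because a fixed sparse channel maps a large neighborhood close to a low-dimensional set.

\begin{proposition}
Let $W$ be $s$-sparse and $(\eps,\delta)$-LDP. Suppose that $s+2$ inputs lie within $r$ protected steps of some input $x$. If all users apply $W$, every estimator satisfies
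$\sup_\pi\E\|\hat\pi-\pi\|_1\ge1-np_r$.
\end{proposition}
\begin{proof}
Restrict the $s+2$ rows to $S_W(x)$. The restricted vectors are affinely dependent. Hence there are laws $\pi,\pi'$ on these inputs, with disjoint supports, whose output laws agree on $S_W(x)$. By \eqref{eq:group}, each output law has mass at most $p_r$ elsewhere. The laws of $n$ reports are therefore within total variation $np_r$. By the triangle inequality, the two risks sum to at least $\|\pi-\pi'\|_1(1-np_r)=2(1-np_r)$.
\end{proof}

Under all-pairs LDP, a fixed channel with $s\le K-2$ thus has risk at least $1-n\delta$. With public context, a support logarithmic in $K$ suffices to reproduce the risk of $M$.

\section{Discussion: Scope of the Results}

The constructions are probabilistic, and we do not claim that they can be sampled in time polynomial in $d$. The constants in Theorem~\ref{thm:law} are not uniform as $\eps\downarrow\eps_0$. Theorems~\ref{thm:cube} and~\ref{thm:euclid} determine exponents, so they leave polynomial factors in $d$ unresolved. They do not cover the critical points $\eps=\eps_0$ and $\rho=1$, or values of $\delta$ outside \eqref{eq:regime}. Proposition~\ref{prop:frac} still applies to finite alphabets in those cases.

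\section{Conclusion}

The support size required by approximate privacy follows explicit power laws in $1/\delta$. For arbitrary relations, the power depends only on the relative increase in $\eps$ and on whether the reference channel is pure. On Hamming and Euclidean alphabets it is set by the expansion of the sets that one output can serve. Once public context is available, these supports suffice for learning with no change in risk.

\appendices
\section{Proofs of the Main Results}

We use the mapping and marking theorems and the Mecke formula for Poisson processes \cite{lp}. We also use Bernstein's inequality in the following form. Let $\Phi$ be the sum, over a Poisson process, of a function with values in $[0,b]$. If $\E\Phi\le\mu$ and $0<\zeta\le1$, then
\begin{equation}\label{eq:bern}
\Pr\{|\Phi-\E\Phi|>\zeta\mu\}\le2\exp\{-\zeta^2\mu/(3b)\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:law}}\label{app:law}

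The upper bound follows from Theorem~\ref{thm:mix}, since $\log(K/\delta)\le2\log K$. For the lower bound we build a reference channel on a tree. Throughout, $\delta$ is sufficiently small.

\emph{The base channel.} Let $b_j=2^{\lfloor\eps_0j/\log2\rfloor}$, so that $e^{\eps_0j}/2\le b_j\le e^{\eps_0j}$. Take a tree with leaves at level $0$ and root at level $h$, in which each vertex at level $j+1$ has $b_{j+1}/b_j$ children. Its edges are the protected pairs. The outputs are a symbol $\bot$ and the pairs $(v,i)$, where $v$ is a leaf and $i\in[N]=\{1,\ldots,N\}$. The integers $h$ and $N$ are chosen below. With $\kappa=(1-e^{-\eps_0})^2$, set
\[
M((v,i)\mid x)=\frac\kappa N\,e^{-\eps_0\operatorname{dist}(x,v)},
\]
and give the remaining mass to $\bot$. If $x$ is at level $j$, at most $b_k$ leaves have their lowest common ancestor with $x$ at level $k\ge j$. They are at distance $2k-j$. The mass outside $\bot$ is therefore at most $\kappa\sum_{k\ge j}e^{-\eps_0(k-j)}=1-e^{-\eps_0}$. Thus $M(\bot\mid x)\in[e^{-\eps_0},1]$, and $M$ is $\eps_0$-LDP.

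\emph{Test paths.} Let $v$ be a leaf and $B\subseteq[N]$ with $|B|\ge N/2$. Write $B_v=\{v\}\times B$. A test path for $(v,B)$ is a path $v=x_0,x_1,\ldots,x_\ell$ with new inputs $x_1,\ldots,x_\ell$ and rows
\[
M(y\mid x_k)\propto M(y\mid v)\,e^{\eps_0k\1\{y\in B_v\}}.
\]
Consecutive rows have likelihood ratios in $[e^{-\eps_0},e^{\eps_0}]$. Since $M(B_v\mid v)\ge\kappa/2$, a constant $\ell$ gives $M(B_v\mid x_\ell)\ge(1+\gamma)/2$. Set $c(x_\ell,y)=\1\{y\notin B_v\}$. The cost is zero at inputs that do not end a test path.

Let $W$ be any $\gamma$-faithful, $s$-sparse, $(\eps,\delta)$-LDP replacement of the channel being constructed. Then $W(B_v\mid x_\ell)\ge(1-\gamma)/2$, and \eqref{eq:group} gives
\begin{equation}\label{eq:test}
W(B_v\mid v)\ge2c_0,\qquad c_0:=e^{-\eps\ell}(1-\gamma)/8 .
\end{equation}

\emph{Spreading the mass at the leaves.} Put $n=\lfloor\frac14\log_2K\rfloor$. We attach inputs so that every leaf $v$ of the base tree satisfies
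\begin{equation}\label{eq:spread}
\sum_{i\in[N]}\min\{W((v,i)\mid v),u\}\ge c_0,
\end{equation}
where $1/u$ is of order $n$ if $\theta=0$ and of order $n/\delta$ if $\theta>0$.

If $\theta=0$, take $N=2n$ and $u=1/n$, and attach a test path for each $v$ and each $B$ of size $n$. The $n$ least likely outputs $(v,i)$ under $W(\cdot\mid v)$ each have probability at most $1/n$. Applying \eqref{eq:test} to them proves \eqref{eq:spread}.

If $\theta>0$, take $G=\lfloor c_0/(2\delta)\rfloor$ and $N=2nG$, and split $[N]$ into $G$ blocks of size $2n$. Put $k=\lfloor\theta\delta N\rfloor$. Since $n$ is large, $k\ge\theta\delta N/2\ge1$. Attach to each $v$ one test path with $B=[N]$. Also, for each subset $B$ of a block with $|B|\le k$, attach a neighbor whose row is that of $v$ with the mass of $B_v$ moved to $\bot$. The moved mass is at most $\theta\delta$, so $M$ is $(\eps_0,\theta\delta)$-LDP. Support inclusion and privacy give $W(B_v\mid v)\le\delta$ for these $B$.

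Let $u=4/(c_0\theta N)$. At most $1/u$ indices satisfy $W((v,i)\mid v)>u$. They can be split into at most $G+1/(uk)\le c_0/\delta$ such sets $B$, so their total mass is at most $c_0$. Together with \eqref{eq:test}, this proves \eqref{eq:spread}.

\emph{Propagation to the root.} For a vertex $x$ of the base tree, let $\Y(x)$ contain the outputs $(v,i)$ with $v$ at or below $x$. Let $m_j$ be the minimum, over $x$ at level $j$, of
\[
\sum_{y\in\Y(x)}\min\{W(y\mid x),ue^{-\eps j}\}.
\]
For nonnegative numbers, $\min\{a,w\}\le e^\eps\min\{a',e^{-\eps}w\}+\pos{a-e^\eps a'}$. Apply this to a child and its parent, and sum over the outputs belonging to the child. Different children have disjoint sets $\Y(\cdot)$, so
\[
m_{j+1}\ge\frac{b_{j+1}}{b_j}\,e^{-\eps}(m_j-\delta).
\]
Multiplying by $e^{\eps(j+1)}/b_{j+1}$ and summing over $j<h$ gives
\[
\frac{e^{\eps h}m_h}{b_h}\ge c_0-\frac{2\delta e^{(\eps-\eps_0)h}}{e^{\eps-\eps_0}-1}.
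\]
Let $h$ be the largest integer for which the subtracted term is at most $c_0/2$. Then $b_h$ is of order $\delta^{-\beta}$. Sparsity at the root gives $m_h\le sue^{-\eps h}$, and hence $s\ge c_0b_h/(2u)$. This is the asserted bound.

Finally, the base tree has at most $(h+1)b_h$ vertices, and each leaf receives $O(4^n/\delta)=O(\sqrt K/\delta)$ further inputs. The total is at most $K$ when $K\ge\delta^{-C}$ and $C$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

Put $\alpha=\eps/\eps_0=1+1/\beta$ and $\tau_\pm=(1\pm4\eta)^{1+\beta}$. Here $\eta\in(0,1/100]$ is a constant small enough that
\[
8\eta\le\gamma,\qquad\theta+10\eta\le1,\qquad\tau_+\le\min\{2,e^\eps\tau_-\}.
\]
Let $U=(\eta\delta)^{-\beta}$. For $T>0$ and $a\ge0$, define
\[
g(T,a)=(a/T)^\alpha\,\1\{T\le e^{\eps_0}Ua\},\qquad
g^-(T,a)=(a/T)^\alpha\,\1\{T\le Ua\}.
\]
We have $\int_0^\infty\min\{\tau,u^{-\alpha}\}du=(1+\beta)\tau^{1/(1+\beta)}$ and $\int_U^\infty u^{-\alpha}du=\beta\eta\delta$. Therefore
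\begin{equation}\label{eq:means}
(1\pm4\eta-\eta\delta)a\le\frac1{1+\beta}\int_0^\infty\min\{\tau_\pm,g(T,a)\}\,dT\le(1\pm4\eta)a,
\end{equation}
and the same holds for $g^-$.

For use in the last step, we sparsify an arbitrary channel $\tilde M$ with $|\tilde M-M|\le\eta\delta M$ entrywise. For a protected pair $(x,x')$, write $a_y=\tilde M(y\mid x)$ and $a_y'=\min\{a_y,e^{\eps_0}\tilde M(y\mid x')\}$. Then
\[
a_y-a_y'\le\pos{M(y\mid x)-e^{\eps_0}M(y\mid x')}+2\eta\delta M(y\mid x).
\]
Thus $\sum_y(a_y-a'_y)\le(\theta+2\eta)\delta$. If $\theta=0$, we also have $a_y'\ge(1-3\eta\delta)a_y$.

\emph{A good configuration.} Let $\Pi$ be a Poisson process on $\Y\times(0,e^{\eps_0}U]$ with intensity $\frac\lambda{1+\beta}dT$ at each $y$. Take $\lambda=C_1\log(K/\delta)$ if $\theta=0$, and $\lambda=C_1\delta^{-1}\log(K/\delta)$ otherwise. With sums over $(y,T)\in\Pi$, define
\begin{align*}
Z_x(\tau)&=\frac1\lambda\sum\min\{\tau,g(T,\tilde M(y\mid x))\},\\
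Q_x&=\frac1\lambda\sum c(x,y)\min\{\tau_+,g(T,\tilde M(y\mid x))\},\\
D_{xx'}&=\frac1\lambda\sum\bigl(\min\{\tau_+,g(T,a_y)\}-\min\{\tau_+,g^-(T,a_y')\}\bigr).
\end{align*}
Let $N_x$ count the points with $g(T,\tilde M(y\mid x))>0$. Then $\E N_x\le\lambda e^{\eps_0}U$, and \eqref{eq:means} gives
\begin{gather*}
\E Z_x(\tau_-)\le1-4\eta,\qquad\E Z_x(\tau_+)\ge1+3\eta,\\
\E Q_x\le c_M(x)+6\eta,\qquad\E D_{xx'}\le(\theta+8\eta)\delta .
\end{gather*}
Each point contributes a value in $[0,2/\lambda]$ to $Z_x(\tau_\pm)$, $Q_x$, and $D_{xx'}$. When $\theta=0$, its contribution to $D_{xx'}$ is $O(\delta/\lambda)$. Indeed, if $a_y>0$ and $T\le Ua'_y$, the bracket is at most $2(1-(a_y'/a_y)^\alpha)\le6\alpha\eta\delta$. Otherwise it is at most $(a_y/T)^\alpha\le(2/U)^\alpha\le2^\alpha\delta$.

Call a configuration \emph{good} if, for all inputs and protected pairs,
\[
Z_x(\tau_-)\le1\le Z_x(\tau_+),\quad Q_x\le c_M(x)+\gamma,\quad D_{xx'}\le\delta,\quad N_x\le s:=3\lambda e^{\eps_0}U .
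\]
Put $q=\eta\delta/12$, and take the constant $C_1$ large. By \eqref{eq:bern} and a union bound over $O(K^2)$ sums, the following hold with probability at least $1-q$: each $Z_x(\tau_\pm)$ and $Q_x$ is within $\eta$ of its mean, each $D_{xx'}$ is within $\eta\delta$ of its mean, and each $N_x\le2\lambda e^{\eps_0}U$. One more point changes these quantities by at most $\eta$, $\eta\delta$, and $1$, respectively. Hence
\begin{equation}\label{eq:good}
\Pr\{\Pi\text{ and all its one-point extensions are good}\}\ge1-q .
\end{equation}

\emph{The sparse channel.} On the event $\mathcal E_x=\{Z_x(\tau_-)\le1\le Z_x(\tau_+)\}$, let $\tau_x$ be the least $\tau\in[\tau_-,\tau_+]$ with $Z_x(\tau)=1$. Define the probability distribution
\[
W(y\mid x)=\frac1\lambda\sum_{T:\,(y,T)\in\Pi}\min\{\tau_x,g(T,\tilde M(y\mid x))\}.
\]
Off $\mathcal E_x$, set this row to zero. If $\Pi$ is good, $W$ is an $s$-sparse channel that is $\gamma$-faithful to $M$.

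To check privacy, note that $g^-(T,a'_y)\le e^\eps g(T,\tilde M(y\mid x'))$ and $\tau_x\le e^\eps\tau_{x'}$. The contribution of one point to the defect \eqref{eq:ldp} is therefore at most
\[
\tfrac1\lambda\bigl(\min\{\tau_x,g(T,a_y)\}-\min\{\tau_x,g^-(T,a'_y)\}\bigr).
\]
This expression is nondecreasing in $\tau_x$, because $g(T,a_y)\ge g^-(T,a'_y)$. So the defect is at most $D_{xx'}\le\delta$.

\emph{The average channel.} Fix $x$, and map each point counted by $N_x$ to $(y,u)$ with $u=T/\tilde M(y\mid x)$. The image is a Poisson process with product intensity $\tilde M(y\mid x)\frac\lambda{1+\beta}du$ on $\Y\times(0,e^{\eps_0}U]$. Given the values $u$, the labels are thus i.i.d.\ with law $\tilde M(\cdot\mid x)$. The event $\mathcal E_x$ and the weights depend only on the values $u$. Consequently $\E W(y\mid x)=\tilde M(y\mid x)\Pr(\mathcal E_x)$.

Next, bound $\tau_x$ by $\tau_+$ and apply the Mecke formula. Equations \eqref{eq:means} and \eqref{eq:good} give $\E[W(y\mid x)\1\{\Pi\text{ not good}\}]\le2q\tilde M(y\mid x)$. Hence, entrywise,
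\begin{equation}\label{eq:almost}
(1-3q)\tilde M\le\E[W\1\{\Pi\text{ good}\}]\le\tilde M .
\end{equation}

\emph{Exactness.} Let $\mathcal W$ be the compact set of $s$-sparse, $(\eps,\delta)$-LDP channels that are $\gamma$-faithful to $M$. Write $\langle\phi,W\rangle=\sum_{x,y}\phi(x,y)W(y\mid x)$. By the separation theorem, it suffices to find for each real array $\phi$ some $W\in\mathcal W$ with $\langle\phi,W\rangle\le\langle\phi,M\rangle$.

After subtracting a function of $x$, we may assume $\sum_y\phi(x,y)M(y\mid x)=0$ for all $x$. Let $\chi=\1\{\phi>0\}$ and $\bar\chi(x)=\sum_y\chi(x,y)M(y\mid x)$. Choose
\[
\tilde M(y\mid x)=M(y\mid x)\bigl[1-\eta\delta\bigl(\chi(x,y)-\bar\chi(x)\bigr)\bigr].
\]
This is an allowed channel, and $\langle\phi,\tilde M\rangle=-\frac{\eta\delta}2\langle|\phi|,M\rangle$. By \eqref{eq:almost} and $\tilde M\le2M$,
\[
\E[\langle\phi,W\rangle\1\{\Pi\text{ good}\}]\le\bigl(-\tfrac{\eta\delta}2+6q\bigr)\langle|\phi|,M\rangle=0 .
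\]
Some good configuration therefore has $\langle\phi,W\rangle\le0=\langle\phi,M\rangle$. Since $s=O(\delta^{-\beta_\theta}\log(K/\delta))$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:frac}}\label{app:frac}

A sparse channel is a fractional channel under counting measure on its outputs. This proves the first inequality.

For the second, put $\delta'=(1-\eta)\delta$ and take an $(\eps-\eta,\delta')$-private fractional channel of size $V$. Necessarily $V\ge1$. Sample a Poisson process of intensity $\lambda\nu$, where $\lambda=100\eta^{-2}\log(2K)$. Consider the conditions
\[
\Bigl|\sum f_x-\lambda\Bigr|\le\frac{\eta\lambda}3,\qquad
\sum\pos{f_x-e^{\eps-\eta}f_{x'}}\le\Bigl(1+\frac\eta3\Bigr)\lambda\delta',\qquad
\sum\1\{f_x>0\}\le2\lambda V,
\]
with sums over the sampled points. There are at most $3K^2$ conditions. By \eqref{eq:bern}, each fails with probability at most $2e^{-\eta^2\lambda/27}$; the middle one uses both parts of \eqref{eq:frac}. So some sample satisfies all of them.

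On input $x$, choose a sampled point with probability proportional to $f_x$ and report its label. Two normalizers have ratio at most $(1+\eta/3)/(1-\eta/3)\le e^\eta$. The defect at level $\eps$ is therefore at most $e^\eta\delta'\le\delta$, and the channel is $2\lambda V$-sparse. \qed

\subsection{The capped-mass inequality}

Let $W$ be an $(\eps,\delta)$-LDP channel of range $H$ and radius $t$ on the group $\Z_2^d$ or $\R^d$. Write $|A|$ for cardinality or volume. On the cube, let $\Y_0=\Y$. On $\R^d$, let $\Y_0$ contain the outputs of norm at most $R_0$, where $R_0>t$ satisfies $(R_0+t)^d\le2(R_0-t)^d$.

Put $\Omega=\sum_{y\in\Y_0}\int W(y\mid x)\,dx$. On $\R^d$, inputs of norm at most $R_0-t$ always report in $\Y_0$, and inputs of norm above $R_0+t$ never do. In both settings, the inputs that can report in $\Y_0$ thus have measure at most $2\Omega$. Define
\[
A_y(v)=\{x:W(y\mid x)>v\},\qquad
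N(v)=\frac1\Omega\sum_{y\in\Y_0}|A_y(v)|,\qquad
m(u)=\int_0^uN(v)\,dv .
\]
Then $m$ is the average capped mass, and $m(u)=1$ for $u\ge1$. If $W$ is $s$-sparse, then
\begin{equation}\label{eq:ms}
N(0)\le2s,\qquad m(u)\le2su .
\end{equation}

\begin{lemma}\label{lem:cap}
Let $h$ be a random shift of length at most $H$. Suppose that
\begin{equation}\label{eq:expand}
e^\xi|A|\le|A'|+D\,\E\bigl|\{x\in A:x+h\notin A'\}\bigr|
\end{equation}
for all measurable $A,A'$ with $A$ contained in a ball of radius $t$. Then $e^\xi\le e^\eps+2D\delta$. If $\xi<\eps$, then for every $u>0$ and integer $j\ge0$,
\begin{equation}\label{eq:decay}
m(e^{-\eps j}u)\ge e^{-(\eps-\xi)j}m(u)-\frac{2D\delta}{e^\eps-e^\xi}.
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:expand} with $A=A_y(v)$ and $A'=A_y(e^{-\eps}v)$. Sum over $y\in\Y_0$ and integrate over $0<v<u$. For fixed $x,y,h$, the values $v$ with $x\in A$ and $x+h\notin A'$ have measure at most $\pos{W(y\mid x)-e^\eps W(y\mid x+h)}$. Thus \eqref{eq:ldp} gives
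\[
e^\xi m(u)\le e^\eps m(e^{-\eps}u)+2D\delta .
\]
Taking $u=e^\eps$ proves the first claim. Iterating proves \eqref{eq:decay}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

\emph{Converse.} Suppose that $A$ lies within distance $r$ of $y$. Each point of $A$ has at least $d-r$ neighbors farther from $y$. Each such neighbor has at most $r+1$ neighbors closer to $y$. The $1$-neighborhood of $A$ therefore has size at least $\frac{d-r}{r+1}|A|$. Iterating for $r=t,\ldots,t+H-1$, the $H$-neighborhood of a set within a ball of radius $t$ has size at least $e^\xi|A|$, where
\[
\xi=H\log\frac{d-t-H}{t+H}\to\eps_0 .
\]
Each point of this neighborhood outside $A'$ has the form $x+h$ with $x\in A$ and $h$ of weight at most $H$. So \eqref{eq:expand} holds with $h$ uniform on those shifts and $D=(d+1)^H=\delta^{-o(1)}$.

If $\eps<\eps_0$, this contradicts the first claim of Lemma~\ref{lem:cap}. If $\eps>\eps_0$, let $j$ be the largest integer with $e^{-(\eps-\xi)j}\ge4D\delta/(e^\eps-e^\xi)$. Then $j\sim L/(\eps-\eps_0)$. Equations \eqref{eq:ms} and \eqref{eq:decay} with $u=1$ give $s\ge e^{\xi j}/4=\delta^{-\beta+o(1)}$, where $\beta=\eps_0/(\eps-\eps_0)$.

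\emph{Achievability.} Fix $\zeta>0$. Put $\eps'=\eps-1/d$, $k=\lceil(1+\zeta)HL/(\eps-\eps_0)\rceil=o(d)$, and $r=t-k$. Define
\[
f_x(y)=e^{-\eps'\pos{\operatorname{dist}(x,y)-r}/H}\,\1\{\operatorname{dist}(x,y)\le t\},
\]
and let $\nu$ be counting measure divided by $\sum_yf_x(y)$, which does not depend on $x$. The size is at most
\[
d\binom dt\Big/\binom dr\le d\Bigl(\frac{d-r}r\Bigr)^k=\delta^{-(1+\zeta)\beta+o(1)} .
\]
For a protected pair, $f_x(y)>e^{\eps'}f_{x'}(y)$ is possible only if $\operatorname{dist}(x,y)>t-H$. There, $f_x(y)\le\delta^{(1+\zeta)(1+\beta)+o(1)}$. Multiplying by the size bounds the integrated excess by $\delta^{1+\zeta+o(1)}$. The fractional channel is thus $(\eps',\delta/2)$-private. Apply Proposition~\ref{prop:frac} with $\eta=1/d$, and let $\zeta\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:euclid}: converse}\label{app:conv}

Rescale so that $H=1$. We use the Brunn--Minkowski inequality \cite{ball} and the Riesz rearrangement inequality \cite[Theorem~3.7]{ll}. The latter implies that, among sets $A,A'$ of given volumes, concentric balls maximize the measure of $\{(x,x')\in A\times A':\|x-x'\|\le1\}$.

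\emph{Likely outputs, and parts (c) and (d).} Let $W$ be $s$-sparse and let $r\ge0$ be an integer. By \eqref{eq:group}, $A_y(0)$ contains the $r$-neighborhood of $A_y(p_r)$. The latter set lies in a ball of radius $t$, so Brunn--Minkowski gives $|A_y(0)|\ge(1+r/t)^d|A_y(p_r)|$. Hence
\begin{equation}\label{eq:heavy}
N(p_r)\le2s(1+r/t)^{-d}.
\end{equation}
Let $R$ be the largest integer with $p_R<1$. Then $R=L/\eps+O(1)$ and $\delta e^{\eps R}\le e^\eps$. Since $N$ is nonincreasing and $p_{r+1}-p_r=\delta e^{\eps r}$,
\[
1=m(1)\le2s\delta\sum_{r=0}^Re^{\eps r}(1+r/t)^{-d}.
\]
The summand is log-convex in $r$, so it is largest at an endpoint. Therefore
\[
s\ge\frac{\min\{\delta^{-1},\,e^{-\eps}(1+R/t)^d\}}{2(R+1)} .
\]
In parts (c) and (d) we have $R=o(t)$, so $(1+R/t)^d=\delta^{-(1+o(1))\tL/t}$. Both lower bounds follow.

\emph{Expansion at the Gaussian scale.} Suppose $t/\tG\to\rho\in(0,\infty)$, fix $\xi>0$, and let $h$ be uniform in the unit ball. We claim that \eqref{eq:expand} holds with
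\begin{equation}\label{eq:D}
D=\delta^{-\rho^2\xi^2/\eps^2+o(1)} .
\end{equation}
There is nothing to prove if $|A'|\ge e^\xi|A|$. Otherwise, it suffices to bound from below the probability that $x+h\notin A'$ for $x$ uniform in $A$. By rearrangement we may take $A$ and $A'$ to be centered balls of radii $r\le t$ and $re^{\xi/d}$.

With probability $1-e^{-1/d}\ge1/(2d)$, we have $\|x\|\ge re^{-1/d^2}$. In that case $x+h\notin A'$ whenever the component of $h$ along $x$ exceeds
\[
a=t\bigl(e^{\xi/d}-e^{-1/d^2}\bigr)\sim t\xi/d=o(1).
\]
This component has density at least $\frac12(1-w^2)^{d/2}$ on $[-1,1]$. The required probability is therefore at least
\[
q=\frac1{4d^2}\bigl(1-(a+1/d)^2\bigr)^{d/2}=\delta^{\rho^2\xi^2/\eps^2+o(1)} .
\]
Taking $D=e^\xi/q$ proves \eqref{eq:D}.

\emph{Part (a).} Choose $\xi\in(\eps,\eps/\rho)$. Then $D\delta\to0$, which contradicts the first claim of Lemma~\ref{lem:cap}.

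\emph{Part (b).} Let $r=\lceil L\sqrt{t/d}\,\rceil$. Since $L=o(t)$ and $t=o(d)$, we have $r=o(L)$ and $d\log(1+r/t)/L\to\infty$. If $s\ge\frac14(1+r/t)^d$, the desired bound holds. Otherwise \eqref{eq:heavy} gives $1-m(p_r)\le N(p_r)\le1/2$. We may thus start from
\[
u_0=p_r=\delta^{1+o(1)},\qquad m(u_0)\ge1/2 .
\]
Fix an integer $J\ge3$. For $k=1,\ldots,J-2$, set
\[
\xi_k=\frac\eps\rho\sqrt{1-\frac{k+1}J},\qquad
j_k=\Bigl\lfloor\frac L{J(\eps-\xi_k)}\Bigr\rfloor,\qquad
u_k=e^{-\eps j_k}u_{k-1}.
\]
Equations \eqref{eq:decay} and \eqref{eq:D} give
\[
m(u_k)\ge\delta^{1/J}m(u_{k-1})-\delta^{(k+1)/J+o(1)} .
\]
By induction, $m(u_k)\ge\delta^{k/J+o(1)}$. In particular $m(u_{J-2})\ge u_0$ for large $d$. Now \eqref{eq:ms} gives $2s\ge u_0/u_{J-2}$, so
\[
\liminf\frac{\log s}L\ge\frac1J\sum_{k=1}^{J-2}\frac1{1-\xi_k/\eps}.
\]
As $J\to\infty$, the right side tends to the integral in \eqref{eq:E}. The substitution $v=\sqrt{1-\mu}$ turns it into $\int_0^12\rho v/(\rho-v)\,dv$, which equals the stated closed form. \qed

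\subsection{Proof of Theorem~\ref{thm:euclid}: achievability}\label{app:ach}

Part (c) follows from (b), because $s^*$ is nonincreasing in $t$ and $E(\rho)\to1$. In parts (b) and (d), $t=O(d)$. Put $H=1$, $\eps'=\eps-1/d$, and $\delta'=\delta/2$.

\emph{Reduction to a kernel.} We will construct $F:\R^d\to[0,1]$, supported in the ball of radius $t-1$, such that for all $\|h\|\le1+1/d$,
\begin{equation}\label{eq:kernel}
\sup_z\bigl(F(z)-e^{\eps'}F(z+h)\bigr)\le\delta',\qquad
\Pr\{F(Z)>e^{\eps'}F(Z+h)\}\le\delta'.
\end{equation}
Here $Z$ has density proportional to $F$. Such a kernel gives $s^*\le d^{O(1)}V$, where $V=|\{F>0\}|/\int F$.

To see this, let $P=\lceil4t\rceil$. Take the finite input alphabet $d^{-2}\Z^d/P\Z^d$ with range $1+1/d$, and outputs in the torus $\R^d/P\Z^d$. The translates of $F$, with Lebesgue measure divided by $\int F$, form an $(\eps',\delta')$-private fractional channel of size $V$ and radius $t-1$. Proposition~\ref{prop:frac} with $\eta=1/d$ turns it into a $d^{O(1)}V$-sparse $(\eps,\delta)$-LDP channel.

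On a real input, round to the grid, apply this channel, and report the representative within distance $t-1$ of the rounded input. Rounding moves a point by at most $1/(2d)$. Since $P>2t$, the two inputs of a protected pair lift a common torus output to the same point. The resulting channel is thus $(\eps,\delta)$-LDP with radius $t$.

\emph{Radial kernels.} We take
\[
F(z)=b\,e^{-\psi(\ell(z))}\1\{\ell(z)\le\Lambda\},\qquad
\ell(z)=d\log\frac{\|z\|}{r_0},\qquad r_0=(t-1)e^{-\Lambda/d}.
\]
Here $\Lambda=O(L)$, so $r_0\sim t$. The function $\psi$ is convex, vanishes on $[-\infty,0]$, and is piecewise linear on $[0,\Lambda]$ with bounded slopes of at least one. Then $V\le e^\Lambda/b$.

Write $\ell=\ell(Z)$ and $\ell'=\ell(Z+h)$. The density of $\ell$ at $w$ is at most $e^{w-\psi(w)}$. The slope conditions therefore give
\begin{equation}\label{eq:radial}
\Pr\{\ell\ge w-2\eps\}\le O(L)\,e^{w-\psi(w)}\qquad(0\le w\le\Lambda).
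\end{equation}
Call the event in \eqref{eq:kernel} a \emph{violation}. It requires $\ell'>0$, and hence $\|Z\|\ge r_0-2$. On this last event,
\[
\ell'-\ell\le\frac{d\langle Z,h\rangle}{\|Z\|^2}+\frac{d\|h\|^2}{2\|Z\|^2},
\]
and the second term is $O(1/L)$. The direction of $Z$ is uniform and independent of $\|Z\|$. A coordinate of a uniform unit vector exceeds $a\ge0$ with probability at most $e^{-da^2/2}$ \cite{ball}. So for each fixed $\xi>0$, uniformly on $\|Z\|\ge r_0-2$,
\begin{equation}\label{eq:angular}
\Pr\bigl\{\ell'-\ell>\xi\bigm|\|Z\|\bigr\}\le\exp\Bigl\{-(1-o(1))\frac{\xi^2t^2}{2d}\Bigr\}.
\end{equation}

\emph{Part (b).} Take $b=\delta'$, so the first condition in \eqref{eq:kernel} holds. Fix an integer $J$ with $1+1/J<\rho^2$. Give $\psi$ consecutive pieces $k=1,\ldots,J+1$, where piece $k$ has
\[
\text{slope }\frac{\eps'}{\xi_k}\quad\text{and length }\frac LJ\cdot\frac{\xi_k}{\eps'-\xi_k},
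\qquad \xi_k=\frac\eps\rho\sqrt{1-\frac{k-2}J}.
\]
Let $\Lambda$ be the total length. The slopes increase, and $\psi(w)-w$ grows by $L/J$ on each piece.

The right side of \eqref{eq:angular} is now $\delta^{\rho^2\xi^2/\eps^2+o(1)}$. Violations with $\ell'-\ell>2\eps$ thus have probability at most $\delta^2$. Consider the remaining violations. If $\ell'$ lies in piece $k$, convexity forces $\ell'-\ell>\xi_k$, and $\ell$ is at least the left endpoint of that piece minus $2\eps$. By \eqref{eq:radial} and \eqref{eq:angular}, this has probability at most
\[
\delta^{(k-1)/J}\,\delta^{1-(k-2)/J}\,\delta^{o(1)}=\delta^{1+1/J+o(1)} .
\]
If $\ell'>\Lambda$, \eqref{eq:radial} alone gives the same bound. Hence \eqref{eq:kernel} holds for large $d$. Finally,
\[
\limsup\frac{\log V}L\le1+\frac1J\sum_{k=1}^{J+1}\frac{\xi_k}{\eps-\xi_k},
\]
and the right side tends to $E(\rho)$ as $J\to\infty$.

\emph{Part (d).} Here $d/t\to\eps/\sigma$. Fix $\xi\in(\eps/\sigma,\eps)$ and $J>\max\{4,\eps/\xi\}$, and take $b=1$. Give $\psi$ two pieces. The first has slope $\eps'/\xi$ and length $\Lambda_1=\xi\bigl(1+\log(1/\delta')/\eps'\bigr)$. The second has slope $J$ and length $2L/J$.

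Whenever $\ell(z+h)>0$, we have $\ell(z+h)-\ell(z)\le d\|h\|/\|z\|\le\xi$ for large $d$. So $F(z)>e^{\eps'}F(z+h)$ requires $\ell(z+h)>\Lambda_1$. Then $\ell(z)>\Lambda_1-\xi$ and $F(z)\le\delta'$. This proves the first condition in \eqref{eq:kernel}.

A violation also requires either $\ell'-\ell>\eps'/J$ or $\ell'>\Lambda$. By \eqref{eq:angular}, violations of the first kind have probability exponentially small in $d$, which is $o(\delta)$. By \eqref{eq:radial}, those of the second kind have probability at most $\delta^{2-2/J+o(1)}$. Thus \eqref{eq:kernel} holds, and $\limsup(\log V)/L\le\xi/\eps+2/J$. Letting $\xi\downarrow\eps/\sigma$ and $J\to\infty$ completes the proof. \qed

\end{document}
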